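# Invariance and Concentration of Gradient-based Learning in Games: A Proof by One Fixed Point

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Lotidis, Mertikopoulos, Bambos and Blanchet showed that, in a strongly monotone game, the stochastic projected gradient (SPG) algorithm with a small constant step-size converges in distribution, at a geometric rate, to a unique invariant measure concentrated near the Nash equilibrium. We give a short proof of this theorem with the same assumptions, step-size range, rates and concentration bound. We regard one step of the algorithm as a deterministic map on square-integrable functions of the noise. This map is a contraction. The law of its fixed point is the invariant measure, the fixed-point equation gives the concentration bound, and the iterates of the map supply the couplings for both convergence rates. The argument needs no weak compactness, no ergodic theorem and no theorem of optimal transport. We also give direct proofs of the two remaining statements of their paper.**

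## I. Introduction

Players who follow noisy payoff gradients with a constant step-size $\gamma$ generate a sequence of action profiles

$$X_{n+1}=\Pi(X_n+\gamma V_n), \tag{SPG}$$

where $V_n$ is the gradient feedback and $\Pi$ is the projection onto the action space. Fresh noise enters at every stage, so the sequence need not settle at a point. Its distribution, however, may converge.

For strongly monotone games, Lotidis, Mertikopoulos, Bambos and Blanchet [1] proved that it does. Their main theorem, stated across Theorems 2–5 of [1], says that below an explicit step-size threshold:

1) The process has a unique invariant measure $\mu$.
2) The mass of $\mu$ at distance greater than $\delta$ from the equilibrium is $\mathcal O(\gamma/\delta^2)$.
3) From every initial state, the law of $X_n$ converges geometrically to $\mu$ in Wasserstein distance, and the mean occupation measure converges at rate $\mathcal O(1/n)$.

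Without noise, the analysis takes a few lines: one expands a square and applies Banach's fixed-point theorem [2]. This suggests a question:

*Do the same few lines suffice when the gradients are noisy?*

**Our contributions and related work:** We show that they do, once points are replaced by functions of the noise sequence. All the proofs we know of, including ours, begin with the same elementary one-step estimates. They differ in what they need afterwards.

- *Compactness and ergodic theory.* The proof in [1] obtains existence from the Feller property and the Krylov–Bogolyubov theorem, and uniqueness from a criterion in [3]. It derives concentration through Birkhoff's ergodic theorem, and the rates through optimal couplings. Even when streamlined, this route needs weak compactness of measures.
- *Contraction of laws.* The shortest earlier route that we know contracts the transition kernel in Wasserstein distance; see [4], [5] and, for a recent instance, [6]. It relies on the theorem that this distance is a complete metric [7, Ch. 6], whose proof requires gluing couplings and constructing a limit measure.
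- *Backward iteration.* The method of [8]–[10], which underlies the analysis of stochastic gradient descent in [11], composes the random updates in reverse order. One proves that these compositions converge almost surely, identifies their laws with those of the process, and shows that the limit law is invariant.

After the one-step estimates, our proof needs only Banach's theorem in $L^2$. Invariance and concentration are read off the fixed-point equation, with no passage to a limit. The Wasserstein distance enters only through its definition. This is the sense in which the proof is simpler.

The ingredients are classical. Our map is the *graph transform* of random dynamical systems (see, e.g., [12]), and its iterates are the backward compositions above. The closest precedent is the work of Doukhan and Truquet [13], who construct stationary random fields by a contraction principle for functions of the innovations. Bounding a stationary second moment by a one-step inequality is also standard [4], [14]. Our contribution is to reduce all of 1)–3) to this single construction.

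Two further statements appear in [1]: setwise convergence of the mean occupation measure, and existence of an invariant measure for every step-size. There they are steps toward 1)–3). Our proof uses neither, but we prove both so that every theorem of [1] is covered. The first proof adapts Garsia's argument [15], in the form used in [16, §4.1]. The second is a Hahn–Banach argument in the spirit of [17]. We claim no novelty for these two arguments.

**Paper outline:** Sections II and III fix the setting. In Section IV, Theorems 1 and 2 establish 1)–3), and Theorems 3 and 4 establish the two further statements. Section V works out an example, which also shows that a misprint in [1] must be corrected.

## II. Preliminaries

**Continuous games:** There are $N$ players. Player $i$ chooses $x_i$ in a compact convex subset $\mathcal X_i$ of a Euclidean space and receives the payoff $u_i(x)$, where $x\in\mathcal X=\prod_i\mathcal X_i$. We write $v_i=\nabla_{x_i}u_i$ and $v=(v_1,\dots,v_N)$. The Euclidean norm is $\|\cdot\|$, and $D$ is the diameter of $\mathcal X$. We exclude the trivial case $D=0$.

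**Monotone games and Nash equilibrium:** The game is *$\lambda$-strongly monotone*, with $\lambda>0$, if

$$\langle v(y)-v(z),y-z\rangle\le-\lambda\|y-z\|^2\quad\text{for all }y,z\in\mathcal X. \tag{1}$$

Such a game has exactly one Nash equilibrium $x^*$, and $\langle v(x^*),z-x^*\rangle\le0$ for all $z\in\mathcal X$ [18]. Together with (1), this gives

$$\langle v(z),z-x^*\rangle\le-\lambda\|z-x^*\|^2\quad\text{for all }z\in\mathcal X. \tag{2}$$

**Wasserstein distance & Markov processes:** A *coupling* of two probability measures $\nu,\mu$ on $\mathcal X$ is a random pair $(Y,Z)$ with $Y\sim\nu$ and $Z\sim\mu$. The distance $\mathcal W_p(\nu,\mu)$ is the infimum of $\mathbb E[\|Y-Z\|^p]^{1/p}$ over all couplings. By Cauchy–Schwarz, $\mathcal W_1\le\mathcal W_2$.

A Markov kernel $P$ acts on functions by $Pf(x)=\int f(y)P(x,dy)$ and on measures by $\nu P(A)=\int P(x,A)\,\nu(dx)$. A probability measure $\mu$ is *invariant* if $\mu P=\mu$. We write $P_x^{(n)}=\delta_xP^n$ for the law at time $n$ of the chain started at $x$. Its *mean occupation measure* is

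$$\mu_n(x,\cdot)=\frac1n\sum_{k=0}^{n-1}P_x^{(k)}.$$

**Banach's theorem:** A self-map of a nonempty complete metric space with Lipschitz constant less than one has a fixed point.

## III. Learning Dynamics

We work under the assumptions of [1].

***Assumption 1:*** The game is $\lambda$-strongly monotone.

***Assumption 2:*** The feedback is $V_n=V(X_n,\omega_n)$, where $\omega_0,\omega_1,\dots$ are independent samples from a probability space $(\Omega,\mathcal F,\mathbb P)$, independent of $X_0$. The oracle $V=(V_1,\dots,V_N)$ is measurable in $\omega$ and continuous in $x$, hence jointly measurable. For every player $i$ and all $y,z\in\mathcal X$:

(i) $\mathbb E[V_i(z,\omega)]=v_i(z)$;

(ii) $\mathbb E\|V_i(z,\omega)\|^2\le\sigma^2$;

(iii) $\mathbb E\|V_i(y,\omega)-V_i(z,\omega)\|^2\le L\|y-z\|^2$.

In [1], conditions (i) and (ii) are written conditionally on the history of play. Since the initial state is arbitrary, the two forms are equivalent. Throughout, we set

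$$\rho=1-2\gamma\lambda+\gamma^2NL,\qquad r=\sqrt{\frac{\gamma N\sigma^2}{2\lambda}}.$$

For $\gamma>0$, we have $\rho<1$ exactly when $\gamma<2\lambda/(NL)$.

***Markovian structure of (SPG):*** Let $F(x,\omega)=\Pi(x+\gamma V(x,\omega))$. The Euclidean projection $\Pi$ is nonexpansive and fixes every point of $\mathcal X$. The iterates form a Markov chain with kernel $P(x,A)=\mathbb P(F(x,\omega)\in A)$.

***The update as a deterministic map:*** Give $\Omega^{\mathbb N}$ the product measure. Let $\mathcal K$ be the set of measurable functions $Z:\Omega^{\mathbb N}\to\mathcal X$, identified when equal almost surely, with distance

$$\|Y-Z\|_{L^2}=\mathbb E[\|Y-Z\|^2]^{1/2}.$$

This is a closed subset of $L^2$, so it is complete. It contains the points of $\mathcal X$ as constant functions. Define $S,T:\mathcal K\to\mathcal K$ by

$$(SZ)(\omega_0,\omega_1,\dots)=Z(\omega_1,\omega_2,\dots),\qquad TZ=F(SZ,\omega_0). \tag{3}$$

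Thus $T$ shifts the noise to free one sample, and uses that sample for one step of (SPG). For $Y,Z\in\mathcal K$, the pair $(SY,SZ)$ has the same law as $(Y,Z)$ and is independent of $\omega_0$. In particular,

$$\operatorname{law}(TZ)=\operatorname{law}(Z)\,P,\qquad\text{and hence}\qquad\operatorname{law}(T^nx)=P_x^{(n)}. \tag{4}$$

## IV. Analysis and Main Results

### A. Existence and uniqueness of the invariant measure

We begin with claims 1) and 2), which are Theorem 2 and the second part of Theorem 3 in [1].

**Theorem 1.** *If $0<\gamma<2\lambda/(NL)$, then* (SPG) *has exactly one invariant probability measure $\mu$. For every $\delta>0$, the ball $\mathbb B_\delta=\{x\in\mathcal X:\|x-x^*\|\le\delta\}$ satisfies*

$$\mu(\mathbb B_\delta)\ge1-\frac{\gamma N\sigma^2}{2\lambda\delta^2}. \tag{5}$$

The only computation we need is the usual pair of one-step estimates, written for $T$.

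**Proposition 1.** *For all $Y,Z\in\mathcal K$,*

$$\|TY-TZ\|_{L^2}^2\le\rho\,\|Y-Z\|_{L^2}^2, \tag{6}$$

$$\|TZ-x^*\|_{L^2}^2\le(1-2\gamma\lambda)\|Z-x^*\|_{L^2}^2+\gamma^2N\sigma^2. \tag{7}$$

*In particular, $\rho\ge0$.*

*Proof.* Fix $y,z\in\mathcal X$. Drop the projection by nonexpansiveness, recalling that $\Pi(x^*)=x^*$. Expanding the squares and applying Assumption 2 gives

$$\mathbb E\|F(y,\omega)-F(z,\omega)\|^2\le\|y-z\|^2+2\gamma\langle v(y)-v(z),y-z\rangle+\gamma^2NL\|y-z\|^2,$$

$$\mathbb E\|F(z,\omega)-x^*\|^2\le\|z-x^*\|^2+2\gamma\langle v(z),z-x^*\rangle+\gamma^2N\sigma^2.$$

Bound the inner products by (1) and (2), and integrate in $(y,z)$ against the law of $(SY,SZ)$. That pair is independent of $\omega_0$ and distributed as $(Y,Z)$, so we obtain (6) and (7). ∎

*Proof of Theorem 1.* By (6) and Banach's theorem, there is $Z^*\in\mathcal K$ with $TZ^*=Z^*$. By (4), its law $\mu$ is invariant.

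Taking $Z=Z^*$ in (7) and cancelling gives $\|Z^*-x^*\|_{L^2}\le r$. Markov's inequality now yields (5).

For $x\in\mathcal X$, iterating (6) gives

$$\|T^nx-Z^*\|_{L^2}\le\rho^{n/2}\,\|x-Z^*\|_{L^2}. \tag{8}$$

If $\nu$ is an invariant probability measure and $f$ is 1-Lipschitz, then (4) and (8) imply

$$\Big|\int f\,d\nu-\int f\,d\mu\Big|=\Big|\int\mathbb E\big[f(T^nx)-f(Z^*)\big]\,\nu(dx)\Big|\le D\rho^{n/2}\longrightarrow0.$$

Lipschitz functions determine a probability measure, so $\nu=\mu$. ∎

### B. Convergence to the invariant measure

Claim 3), which consists of Theorems 4 and 5 in [1], follows directly from (8).

**Theorem 2.** *Let $0<\gamma<2\lambda/(NL)$, let $x\in\mathcal X$, and put $C_x=\|x-x^*\|+r$. For every $n\ge1$,*

$$\mathcal W_1(P_x^{(n)},\mu)\le\mathcal W_2(P_x^{(n)},\mu)\le C_x\,\rho^{n/2}, \tag{9}$$

$$\mathcal W_1(\mu_n(x,\cdot),\mu)\le\frac{C_x}{n(1-\sqrt\rho)}. \tag{10}$$

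*Proof.* The pair $(T^nx,Z^*)$ couples $P_x^{(n)}$ and $\mu$, and $\|x-Z^*\|_{L^2}\le C_x$. So (8) gives (9).

Let $K$ be uniform on $\{0,\dots,n-1\}$ and independent of the noise. Then $(T^Kx,Z^*)$ couples $\mu_n(x,\cdot)$ and $\mu$. By (8), its mean distance is at most $\frac{C_x}{n}\sum_{k<n}\rho^{k/2}$, which gives (10). ∎

This completes the proof of the main theorem. It used only that $\mathcal X$ is closed, bounded and convex and that $V$ is jointly measurable, in place of compactness and continuity.

We next prove the first part of Theorem 3 in [1]. The only property of (SPG) that it needs is the uniqueness of $\mu$.

**Theorem 3.** *Let $0<\gamma<2\lambda/(NL)$. For each Borel set $A\subseteq\mathcal X$, we have $\mu_n(x,A)\to\mu(A)$ for $\mu$-almost every $x$.*

*Proof.* Fix $\varepsilon>0$ and put $g=\mathbb 1_A-\mu(A)-\varepsilon$. Define bounded Borel functions by

$$h_0=0,\qquad h_{n+1}=\max\{0,\,g+Ph_n\}.$$

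By induction, the sequence $h_n$ is nondecreasing and

$$h_n(x)\ge\sum_{k<n}P^kg(x)=n\big(\mu_n(x,A)-\mu(A)-\varepsilon\big). \tag{11}$$

By monotone convergence, its limit satisfies $h=\max\{0,g+Ph\}$. Hence the set $G=\{h<\infty\}$ equals $\{Ph<\infty\}$. We show that $\mu(G)=1$.

Since $\mu$ is invariant and $h_{n+1}\ge h_n$,

$$0\le\int(h_{n+1}-Ph_n)\,d\mu=\int\max\{-Ph_n,\,g\}\,d\mu.$$

The last integrand has absolute value at most $|g|$ and tends to $g$ outside $G$. If $\mu(G)=0$, dominated convergence would give $0\le\int g\,d\mu=-\varepsilon$. Therefore $\mu(G)>0$.

For $x\in G$, finiteness of $Ph(x)$ forces $P(x,G)=1$. So the conditional measure $\nu=\mu(\cdot\mid G)$ satisfies, for every Borel set $B$,

$$\nu P(B)=\nu P(B\cap G)\le\frac{\mu P(B\cap G)}{\mu(G)}=\nu(B).$$

Both sides are probability measures, so $\nu P=\nu$. Theorem 1 gives $\nu=\mu$, and thus $\mu(G)=1$.

Dividing (11) by $n$ now shows that $\limsup_n\mu_n(x,A)\le\mu(A)+\varepsilon$ almost everywhere. Let $\varepsilon\to0$ along a sequence, and apply the same bound to the complement of $A$. ∎

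### C. Arbitrary step-sizes

It remains to cover Theorem 1 of [1], where $T$ need not be a contraction. We use the Hahn–Banach and Riesz representation theorems [19] in the following form: a linear functional of norm one on a subspace of $C(\mathcal X)$ is given by integration against a signed Borel measure of total variation one.

**Theorem 4.** *For every $\gamma>0$,* (SPG) *has an invariant probability measure.*

*Proof.* If $f$ is continuous, then so is $Pf=\mathbb E f(F(\cdot,\omega))$, by dominated convergence. Thus $M=\{Pf-f:f\in C(\mathcal X)\}$ is a subspace of $C(\mathcal X)$. At a maximizer of $f$ we have $Pf-f\le0$, so $\|1-m\|_\infty\ge1$ for every $m\in M$.

It follows that $c+m\mapsto c$, for $c\in\mathbb R$ and $m\in M$, is a well-defined linear functional of norm one. Let $\nu$ represent it. Its total mass and total variation both equal one, so it is a probability measure. It vanishes on $M$, which means $\nu P=\nu$. ∎

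## V. A Worked Example

Take one player with $\mathcal X=[-a,a]$ and $u(x)=-x^2/2$. Let $V(x,\omega)=-x+\omega$, where $\omega=\pm a$ with equal probability, and let $\gamma=1/2$. Then $\lambda=L=1$, $\sigma^2=2a^2$, $\rho=1/4$ and $F(x,\omega)=(x+\omega)/2$. The fixed point is

$$Z^*=\sum_{k\ge0}2^{-k-1}\omega_k,$$

so $\mu$ is uniform on $[-a,a]$. The example clarifies three points about the statements above.

***The rates are attained:*** The mean of $P_x^{(n)}$ is $2^{-n}x$, and the mean of $\mu$ is zero. Hence $\mathcal W_1(P_x^{(n)},\mu)\ge|x|\rho^{n/2}$ and $\mathcal W_1(\mu_n(x,\cdot),\mu)\ge|x|/n$.

***The null set in Theorem 3 depends on $A$:*** For any $x$, the set $A_x$ of states reachable from $x$ is countable. Thus $\mu(A_x)=0$, although $\mu_n(x,A_x)=1$ for all $n$.

***The ball in (5) must have radius $\delta$:*** Theorem 3 of [1] prints the ball as $\{\|x-x^*\|^2\le\delta\}$, while its proof uses $\{\|x-x^*\|\le\delta\}$, as we do. For $\delta\le1$, the printed set contains ours, so the printed bound follows from (5). For $\delta>1$, it can fail. With $a=\delta=9$, the step-size conditions of [1] hold and the printed bound is $1/2$, but $\mu(\{x^2\le9\})=1/3$.

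## VI. Concluding Remarks

On functions of the noise, (SPG) is a deterministic contraction, and the classical analysis of projected gradient methods applies to it. Its fixed point $Z^*$ plays the role that the equilibrium plays in the noiseless case. The main theorem of [1] follows from two facts about this point: it lies within $L^2$-distance $r$ of $x^*$, and the iterates of $T$ approach it at rate $\rho^{n/2}$.
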